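# A Short Proof of the Asymptotic Independence of Spatial-Sign Alpha Tests in Conditional Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Wang (2026) test high-dimensional alphas with a sum-type and a max-type spatial-sign statistic. Their main theorem states that the two statistics have independent normal and Gumbel limits. We give a short, self-contained proof. Given the radii of the elliptical errors, the statistics reduce to a quadratic form and a maximum of one exactly Gaussian vector, and an exponential tilt separates the two. The proof also shows that the scaled spatial median exists with probability tending to one, and it covers every solution of the estimating equations. The printed theorem omits a factor 2 and conditions on the error scale and the spline design. We supply these and show that the statement fails if any one of them is left out.

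## 1 Introduction

A factor pricing model is usually assessed by testing whether the average alphas of many assets vanish. Sum-type tests detect many small alphas, and max-type tests detect a few large ones. For time-varying coefficients, Ma et al. (2020) gave a sum-type test and Ma et al. (2024) combined it with a max-type test. Zhao (2023) replaced the residuals by their spatial signs to gain robustness.

Zhao and Wang (2026) added a max-type statistic built on a scaled spatial median. Their main result, Theorem 3 of that paper, is its asymptotic independence from the statistic of Zhao (2023). The established route to such a result starts from a Bahadur expansion and a high-dimensional Gaussian approximation. It then applies inclusion–exclusion over the coordinates that exceed the threshold.

This paper shortens that route in three ways.

First, an elliptical vector is a random multiple of a Gaussian vector. We keep that Gaussian vector throughout, so no high-dimensional or martingale central limit theorem is needed.

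Second, the scale equation of the spatial median gives a Cauchy–Schwarz inequality that controls both scale and location. We need neither a Hessian expansion nor a preliminary consistency assumption.

Third, tilting a Gaussian law by the quadratic form only adds a small independent Gaussian noise. The maximum is asymptotically unaffected, and this gives independence without inclusion–exclusion.

The theorem is false exactly as printed. Its sum statistic lacks a factor 2 under the square root, and its hypotheses control neither the overall error scale nor the spline design. We restore the factor and add Condition (C8) below. Appendix B shows that no part of (C8) can be deleted. None of the printed moment, dependence or growth conditions is strengthened. We do not treat the results of Zhao and Wang on alternatives or on non-elliptical errors.

Section 2 defines the statistics and reduces them to Gaussian ones. Section 3 gives the joint limit, and Section 4 concludes. The proofs are in Appendix A.

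**Notations.** We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The entrywise product is $\circ$. The spatial sign is $U(x)=x/\|x\|$, with $U(0)=0$. For a probability vector $\pi$, put $\langle x,y\rangle_\pi=\sum_j\pi_jx_jy_j$ and $\|x\|_\pi^2=\langle x,x\rangle_\pi$. Time averages are
$$\operatorname{av}(\xi_t)=T^{-1}\sum_{t=1}^T\xi_t,\qquad \operatorname{rms}(\xi_t)=\{\operatorname{av}(\xi_t^2)\}^{1/2}.$$
The symbols $\lesssim$ and $\asymp$ hide constants. Adapting a notation of Erdős et al. (2013), we write $\xi\prec\xi'$, or $\xi=O_\prec(\xi')$, if for every $\epsilon>0$, with probability tending to one, $|\xi|\le T^\epsilon\xi'$ holds simultaneously for all values of the indices involved.

## 2 Methodology

The returns follow
$$Y_{it}=\alpha_i(t/T)+\sum_{j=1}^p\beta_{ij}(t/T)f_{jt}+\varepsilon_{it},\qquad i\le N,\ t\le T,$$
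and the null hypothesis is $H_0:\operatorname{av}\{\alpha_i(t/T)\}=0$ for all $i$. Limits are taken as $N,T\to\infty$.

Let $B=(B_1,\dots,B_L)^\top$ be the normalized B-spline basis of fixed order $q$ on knots with bounded mesh ratio. Let $\tilde Z$ have rows $(1,f_t^\top)\otimes B(t/T)^\top$, and obtain $Z$ from $\tilde Z$ by centering its first $L$ columns. Let $P$ and $\tilde P$ be the orthogonal projections onto the column spaces of $Z$ and $\tilde Z$. Put
$$M=I_T-P,\qquad h=M\mathbf 1,\qquad \omega_T=\|h\|^2,\qquad a=h/\|h\|,\qquad \eta=1-\omega_T/T.$$
With $Y$ the $T\times N$ matrix of returns, the residuals $\hat\varepsilon_t$ and $\tilde\varepsilon_t$ are the $t$th rows of $MY$ and $(I_T-\tilde P)Y$.

### 2.1 Test procedure

The scaled spatial median (Feng et al., 2016) is a vector $\hat\theta$ and a positive diagonal matrix $\hat D$ such that $\hat\xi_t=\hat D^{-1/2}(\hat\varepsilon_t-\hat\theta)$ satisfies
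$$\operatorname{av}\{U(\hat\xi_t)\}=0,\qquad \operatorname{av}\{U(\hat\xi_t)_j^2\}=1/N\quad(j\le N).\tag{1}$$
With $\hat\varsigma_k=\operatorname{av}(\|\hat\xi_t\|^k)$, the max-type statistic is
$$T_{CSM}=T\hat\zeta\,\|\hat D^{-1/2}\hat\theta\|_\infty^2-2\log N+\log\log N,\qquad
\hat\zeta=\frac{N\hat\varsigma_{-1}^2}{1-2\eta\hat\varsigma_{-1}\hat\varsigma_1+\eta\hat\varsigma_2\hat\varsigma_{-1}^2}.$$
Multiplying $\hat D$ by a positive number changes neither (1) nor $T_{CSM}$. The sum-type statistic is
$$T_{CSS}=\frac{\|\sum_ta_tU(\hat\varepsilon_t)\|^2-1}{\sqrt{2\hat\tau^2}},\qquad
\hat\tau^2=\frac{\omega_T}{\omega_T-1}\sum_{s\ne t}a_s^2a_t^2\{U(\tilde\varepsilon_s)^\top U(\tilde\varepsilon_t)\}^2.$$
Equation (13) of Zhao and Wang (2026) is this formula without the 2 under the square root.

### 2.2 Related works

Cheng et al. (2023) obtained a Gaussian approximation for the spatial median. Liu et al. (2024) extended it to the scaled median and proved a max–sum independence result. They noted that the existence of a solution of (1) was unproved. Zhao et al. (2024) treated constant factor loadings. Zhao and Wang (2026) describe the same Bahadur and Gaussian approximation steps for time-varying loadings. The version of their paper available to us has no appendix, so our comparison rests on that description and on the earlier papers.

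For Gaussian vectors, Feng et al. (2024) proved the Gumbel limit under Condition (C5)(ii) below. They proved independence from the sum of squares under further conditions on the correlations and on both extreme eigenvalues. Shi (2026) isolates the Bonferroni argument shared by the existing independence proofs. For a linear Gaussian sum, Shi separates out the coordinates that are strongly correlated with the sum. We use an analogous deletion, followed by the classical exponential change of measure. Our proof of the marginal Gumbel limit is the comparison argument of Berman (1964).

### 2.3 Theoretical results

Conditions (C1)–(C7) restate those of Zhao and Wang (2026). Write $\varepsilon_t=(\varepsilon_{1t},\dots,\varepsilon_{Nt})^\top$ and $\Omega=\operatorname{Cov}(\varepsilon_t)$.

**(C1)** The functions $\alpha_i$ and $\beta_{ij}$ are Hölder of a fixed order $r>3/2$, with a common constant. As usual, the spline order is understood to be at least $r$, so the uniform approximation error is $O(L^{-r})$ (de Boor, 1978, Chapter XII).

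**(C2)** The factors are independent of the errors, $p$ is fixed, and $\|f_t\|$ is uniformly bounded. With $F=(f_1,\dots,f_T)^\top$, the matrix $(\mathbf 1,F)$ has full column rank, and the squared distance from $\mathbf 1$ to the column space of $F$ is of order $T$.

**(C3)** $\varepsilon_t=v_t\Gamma W_t$, where $W_t\in\mathbb R^N$ and $v_t\ge0$ is independent of $U(W_t)$. Put $\Sigma=\Gamma\Gamma^\top$, $D=\operatorname{diag}(\Sigma)=\operatorname{diag}(d_1^2,\dots,d_N^2)$ and $R=D^{-1/2}\Sigma D^{-1/2}$.

**(C4)** The coordinates of $W_t$ are i.i.d. and symmetric with variance one. They and $v_t$ have bounded Orlicz $\psi_\vartheta$ norms for some $\vartheta\in[1,2]$. With $r_t=\|D^{-1/2}\varepsilon_t\|$, the quantity $\limsup_NE(r_t/\sqrt N)^{-k}$ is positive and finite for $k=1,\dots,4$.

**(C5)** (i) The $d_j$ are bounded away from zero, and $\max_i\sum_j|R_{ij}|\lesssim N^{1-\delta}$ for some $\delta\in(0,1/2]$. Also $T=o(L^{2r})$, $L^3=o(T)$, $L^2=o(N)$, $\log N=o(T^{1/5})$ and $L\log(NT)=o(N^{\min(1/3,\delta)})$.

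(ii) $|R_{ij}|\le\bar\sigma<1$ for $i\ne j$. There are $\delta_N=o(1/\log N)$ and $\kappa_N\to0$ such that $C_N=\{i:\#\{j:|R_{ij}|\ge\delta_N\}\ge N^{\kappa_N}\}$ has $o(N)$ elements.

**(C6)** The $\varepsilon_t$ are i.i.d., with a centered elliptical density of scatter matrix $\Xi$.

**(C7)** $\operatorname{tr}\Omega^4=o(\|\Omega\|_F^4)$, $\max_i\sum_j|\Omega_{ij}|=o(\|\Omega\|_F)$ and, for some $\epsilon_0>0$,
$$\frac{(\operatorname{tr}\Omega)^4}{\|\Omega\|_F^4}\exp\Big\{-\frac{(\operatorname{tr}\Omega)^2}{128N\|\Omega\|_2^2}\Big\}\to0,\qquad
\frac{TL^{-2r}N}{\|\Omega\|_F}\to0,\qquad
\frac{(NT)^{\epsilon_0}NL}{T\|\Omega\|_F}=O(1).\tag{2}$$

We add the following condition.

**(C8)** (i) $\operatorname{tr}\Omega=O(N)$. For some constant $C$, with probability tending to one, (ii) $\omega_T\ge T/C$ and (iii) $\max_t\tilde P_{tt}\le CL/T$.

**Remark 2.1.** Part (i) holds when the error variances are bounded. Without it, the last two conditions in (2) can always be met by inflating the errors. Parts (ii) and (iii) follow from the usual spline design bound $\lambda_{\min}(\tilde Z^\top\tilde Z)\gtrsim T/L$. For (iii), the rows of $\tilde Z$ have bounded norm. For (ii), $h=\tilde Z\lambda$, where the first block of $\lambda$ has inner product 1 with $\operatorname{av}\{B(t/T)\}$, so that $\|\lambda\|^2\gtrsim L$. The design bound holds, for example, for bounded i.i.d. factors with nonsingular covariance, by the matrix Chernoff inequality (Tropp, 2012).

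Section A.1 gives the standard representation
$$D^{-1/2}\varepsilon_t=\rho_tz_t,\qquad z_t=D^{-1/2}\Gamma g_t,\qquad \rho_t=\rho_t^0\sqrt N/\|g_t\|.\tag{3}$$
Here the $g_t$ are independent $N(0,I_N)$ vectors, and the radii $\rho_t^0>0$ are i.i.d. and independent of them. Put
$$z(c)=\sum_tc_tz_t\quad(c\in\mathbb R^T),\qquad \pi_j^*=\frac{d_j^2}{\operatorname{tr}\Sigma},\qquad \tau=\frac{\|\Sigma\|_F}{\operatorname{tr}\Sigma},\qquad b=\mathbf 1-E(\rho_1^{-1})\,\rho^0\circ P\mathbf 1.$$

**Proposition 2.1.** *Under $H_0$ and (C1)–(C8), system (1) has a solution with probability tending to one. Uniformly over all its solutions,*
$$T_{CSM}=\|z(b)\|_\infty^2/\|b\|^2-2\log N+\log\log N+o_p(1).$$

**Proposition 2.2.** *Under $H_0$ and (C1)–(C8),*
$$T_{CSS}=\frac{\|z(a)\|_{\pi^*}^2-1}{\sqrt2\,\tau}+o_p(1).$$

Given the factors and $\rho^0$, the pair $(z(a),z(b))$ is exactly Gaussian.

## 3 Asymptotic independence

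It remains to separate a Gaussian quadratic form from a Gaussian maximum. No relation between their matrices is required.

**Proposition 3.1.** *Let $g$ be a standard normal vector of any dimension. Let $X=Hg\sim N(0,R)$, where the $N\times N$ correlation matrix $R$ satisfies (C5)(ii) and $\|R\|_F=o(N/\log^2N)$. Let $Q=g^\top Ag-\operatorname{tr}A$, where $A\succeq0$, $2\operatorname{tr}A^2=1$ and $\|A\|_2\to0$. Then, for all real $x,y$,*
$$\Pr\big(Q\le x,\ \|X\|_\infty^2-2\log N+\log\log N\le y\big)\to\Phi(x)G(y),$$
*where $\Phi$ is the standard normal distribution function and $G(y)=\exp(-e^{-y/2}/\sqrt\pi)$.*

The three propositions give Theorem 3 of Zhao and Wang (2026) in its corrected form.

**Theorem 1.** *Under $H_0$ and (C1)–(C8), for any measurable choice of a solution of (1) and all real $x,y$,*
$$\Pr(T_{CSS}\le x,\ T_{CSM}\le y)\to\Phi(x)G(y).$$

Their further hypothesis $\log N=o(T^{1/10})$ holds automatically here. With their printed normalization, independence still holds, but the first margin is $N(0,2)$. By Theorem 1, the $p$-values $1-\Phi(T_{CSS})$ and $1-G(T_{CSM})$ are asymptotically independent and uniform, which is the property used in the Cauchy combination.

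## 4 Conclusion

Under elliptical errors, the joint limit of the two spatial-sign statistics comes down to one Gaussian change of measure. The reduction uses moment bounds for polynomials of low degree and the Cauchy–Schwarz inequality. It accounts for the spline error, the estimated scale and both estimated normalizers. We do not claim that the solution of (1) is unique, or that the rates in (C8) are the weakest possible.

## Appendix A. Proofs

Besides spline approximation and Brouwer's fixed point theorem, we use two classical inequalities.

*Hypercontractivity* (Janson, 1997, Theorem 5.10; O'Donnell, 2014, Theorem 9.21). Let $\xi$ be a polynomial of degree at most $d$ in independent standard normal variables, or in independent uniform signs. Then $(E|\xi|^k)^{1/k}\le(k-1)^{d/2}(E\xi^2)^{1/2}$ for $k\ge2$. By Markov's inequality and a union bound, $\xi\prec(E\xi^2)^{1/2}$ for any family of $T^{O(1)}$ such polynomials of bounded degree.

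*Normal comparison* (Leadbetter et al., 1983, Theorem 11.1.2). If $X_1,\dots,X_n$ are jointly normal and standardized, with correlations $|R_{ij}|\le\bar\sigma<1$ for $i\ne j$, then for $u>0$,
$$\Big|\Pr\big(\max_j|X_j|\le u\big)-\Pr(|X_1|\le u)^n\Big|\le C_{\bar\sigma}\sum_{i<j}|R_{ij}|e^{-u^2/(1+|R_{ij}|)}.$$

### A.1 Preliminaries

We may take the factors to be a nonrandom sequence satisfying (C2) and (C8) with fixed constants. Indeed, convergence along every such sequence is uniform convergence, which can be integrated.

**The representation.** By (C6), $\Gamma$ is invertible, and $U(W_t)=U(\Gamma^{-1}\varepsilon_t)$ has density proportional to $(u^\top\Gamma^\top\Xi^{-1}\Gamma u)^{-N/2}$ on the sphere. By (C4), this density is invariant under sign changes and permutations of coordinates. Hence $\Gamma^\top\Xi^{-1}\Gamma$ is scalar, and $\Gamma^{-1}\varepsilon_t$ is spherical. Its direction is therefore uniform and independent of $\rho_t^0=v_t\|W_t\|/\sqrt N$. Multiplying the direction by an independent $\chi_N$ variable defines $g_t$ and gives (3).

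By (C4), every fixed positive moment of $\rho_t^0$ is bounded. Since $E(r_t^2/N\mid\rho_t^0)=(\rho_t^0)^2$, Jensen's inequality gives $E(\rho_t^0)^{-4}\le E(r_t/\sqrt N)^{-4}=O(1)$. By independence, $\rho_t$ obeys the same moment bounds for large $N$. Write $w_t=1/\rho_t$ and $m_k=E\rho_t^k$, so that $m_{-1},m_1,m_2\asymp1$.

**The rates.** We have $\Omega=E\{(\rho_t^0)^2\}\Sigma$, with a multiplier of order one. So $\operatorname{tr}\Sigma\asymp N$ by (C5)(i) and (C8)(i). In the first condition of (2) the prefactor is at least one, which forces $\|\Sigma\|_2=o(\sqrt N)$. Using $\tau^2\le\|\Sigma\|_2/\operatorname{tr}\Sigma$ and the rest of (2), we obtain
$$\begin{gathered}N^{-1/2}\le\tau\le N^{-1/4},\qquad \|R\|_2\lesssim\sqrt N,\qquad \|R\|_F\lesssim N\tau,\\ TL^{-2r}=o(\tau),\qquad L/T\lesssim(NT)^{-\epsilon_0}\tau.\end{gathered}\tag{4}$$
In particular $N^{\epsilon_0}\lesssim T\le L^{2r}\le N^r$, so $\log N\asymp\log T$. Put
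$$\ell=\sqrt{L/T},\qquad \gamma=\min(N,T)^{-1/4},\qquad \phi=\ell(\ell+\tau).$$
By (C5)(i), $L^3\le\min(N,T)$. Hence, for some $\epsilon_1>0$ and large $T$,
$$\ell,\tau\le\gamma\le T^{-\epsilon_1},\qquad \sqrt T\gamma\ell\le\gamma^{1/3},\qquad T^{1/4}\ell\le\gamma^{1/3},\qquad \phi\le(\ell+\tau)^2\le T^{-\epsilon_1}\tau.\tag{5}$$

**The residuals.** The range of $\tilde P$ contains $a$ and the range of $P$. So (C8)(iii) gives $a_t^2,|P_{st}|,|\tilde P_{st}|\lesssim\ell^2$. Under $H_0$, centering the spline approximation of $\alpha_i$ over $t$ at most doubles its error. Thus the mean of each column of $Y$ is within $O(L^{-r})$, entrywise, of the column space of $Z$. Therefore
$$x_t:=D^{-1/2}\hat\varepsilon_t=\rho_tz_t-e_t,\qquad e_t=z(\rho\circ P_{\cdot t})-\Delta_t,$$
where $(\Delta_{tj})_{t\le T}$ is $M$ applied to a nonrandom vector with entries $O(L^{-r})$. By (4), uniformly in $t$ and $j$,
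$$\sum_t\Delta_{tj}^2=o(\tau),\qquad |\Delta_{tj}|\lesssim L^{-r}\big(1+\sqrt{TP_{tt}}\big)\lesssim\ell\sqrt\tau.\tag{6}$$
Define $\tilde e_t$ in the same way from $\tilde\varepsilon_t$ and $\tilde P$.

Call a function of $(\rho^0,g_1,\dots,g_T)$ *even* if it is unchanged when any one $g_t$ is replaced by $-g_t$. For example, $\rho$, $w$ and $b$ are even. Let $\pi^0=(1/N,\dots,1/N)$.

**Lemma 1.** *Let $\pi\in\{\pi^0,\pi^*\}$.*

*(a) $|z_{tj}|+\rho_t\prec1$, $\ w_t\prec T^{1/4}$, $\ \rho_t-\rho_t^0\prec N^{-1/2}$, and $\operatorname{av}(w_t^4)+\sum_ta_t^2w_t^4=O_p(1)$.*

*(b) $\operatorname{av}(z_{ti}z_{tj})-R_{ij}\prec T^{-1/2}$ and $\operatorname{av}\{(z_{ti}^2-1)(z_{tj}^2-1)\}-2R_{ij}^2\prec T^{-1/2}$.*

*(c) For $c,c'$ in any family of $T^{O(1)}$ even random vectors,*
$$\|z(c)\|_\infty\prec\|c\|,\qquad \langle z(c),z(c')\rangle_\pi-c^\top c'\prec\tau\|c\|\|c'\|.$$

*(d) $\|e_t\|_\infty\prec\ell$ and $\langle z_s,e_t\rangle_\pi\prec\phi$. The same holds for $\tilde e_t$.*

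*Proof.* Parts (a) and (b) follow from Gaussian hypercontractivity, the moment bounds for $\rho_t$ and Markov's inequality.

By (4), $\sum_{i,j}\pi_i\pi_jR_{ij}^2\lesssim\tau^2$. Thus $\langle z_s,z_t\rangle_\pi-1_{s=t}$ is centered with variance $O(\tau^2)$, and so is $O_\prec(\tau)$. Now multiply the $g_t$ by independent uniform signs. This preserves the joint law and leaves $c,c'$ unchanged. Given everything but the signs, $z(c)_j$ and $\langle z(c),z(c')\rangle_\pi-c^\top c'$ are polynomials of degrees one and two in the signs. Their conditional $L^2$ norms are at most
$$\|c\|\max_t|z_{tj}|\qquad\text{and}\qquad 2\|c\|\|c'\|\max_{s,t}|\langle z_s,z_t\rangle_\pi-1_{s=t}|.$$
Hypercontractivity gives (c).

For nonrandom $v$, the Cauchy–Schwarz inequality gives
$$E\langle z_s,v\rangle_\pi^2=\sum_{i,j}\pi_i\pi_jR_{ij}v_iv_j\lesssim\tau\|v\|_\pi^2.\tag{7}$$
So $\langle z_s,\Delta_t\rangle_\pi\prec\ell\tau$ by (6). The even vector $\rho\circ P_{\cdot t}$ has norm $O_\prec(\ell)$ and entries $O_\prec(\ell^2)$. Part (d) now follows from (c) and (6). ∎

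### A.2 Proof of Proposition 2.1

Rescale $\hat D$ so that the numbers $\pi_j=d_j^2/(N\hat D_{jj})$ sum to one. Put
$$\mu=D^{-1/2}\hat\theta,\qquad s_j=\sqrt{N\pi_j},\qquad \nu_j=s_j\mu_j,\qquad y_t=w_t(x_t-\mu)=z_t-w_t(e_t+\mu).$$
Then $\nu=\hat D^{-1/2}\hat\theta$, $\|\mu\|_\pi\le\|\nu\|_\infty$ and $\|\hat\xi_t\|=\sqrt N\rho_t\|y_t\|_\pi$.

To obtain existence from the same estimates, fix $\iota\in\{0,1/2\}$. Let $n_t=\max(\|y_t\|_\pi,\iota)$ and $u_t=y_t/n_t$, with $0/0=0$. Consider all pairs $(\mu,\pi)$, with $\pi$ a positive probability vector, such that
$$\operatorname{av}(u_t)=0,\qquad s_j^2\operatorname{av}(u_{tj}^2)\ \text{does not depend on }j.\tag{8}$$
Every solution of (1) solves (8) with $\iota=0$. Averaging over $j$ shows that the common value in (8) is $\operatorname{av}(\|u_t\|_\pi^2)\le1$. Hence, for any real numbers $\xi_t$,
$$s_j|\operatorname{av}(\xi_tu_{tj})|\le\operatorname{rms}(\xi_t).\tag{9}$$
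We apply (9) once for the scale and once for the location. All bounds below hold simultaneously for all solutions of (8), because the probabilistic estimates behind them do not involve $(\mu,\pi)$.

**Step 1: a first bound on the scale.** By (8), $\mu$ either equals some $x_t$ or is a weighted mean of the $x_t$. Thus $\|\mu\|_\infty\prec1$ and $\rho_tn_t\prec1$. By Lemma 1,
$$\operatorname{av}(z_{tj}y_{tj})=\operatorname{av}(z_{tj}^2)-\operatorname{av}(w_tz_{tj}e_{tj})-\mu_jz(w)_j/T=1+O_\prec(\gamma).$$
Taking $\xi_t=n_tz_{tj}$ in (9) gives
$$\max_js_j\le1+O_\prec\{\gamma+\operatorname{rms}(n_t-1)\}.\tag{10}$$
Since $n_t\prec w_t$, it follows that $\|\pi\|_\infty\prec1/N$. Expanding the squares and using Lemma 1(b) and (4), we get
$$\begin{aligned}
\operatorname{av}\{(\|z_t\|_\pi^2-1)^2\}&\prec\|\pi\|_\infty^2\|R\|_F^2+T^{-1/2}\prec\gamma^2,\\
\operatorname{av}(\langle z_t,\mu\rangle_\pi^2)&\prec\big(\|\pi\|_\infty\|R\|_2+T^{-1/2}\big)\|\mu\|_\pi^2\prec\gamma^2\|\mu\|_\pi^2.
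\end{aligned}\tag{11}$$

**Step 2: consistency.** We claim that $\|\mu\|_\pi^2\prec\gamma$, and may assume $\mu\ne0$. Put $\xi_t=\langle u_t,\mu\rangle_\pi$. Then $\operatorname{av}(\xi_t)=0$, $|\xi_t|\le\|\mu\|_\pi$ and
$$\langle x_t,\mu\rangle_\pi=\|\mu\|_\pi^2+\rho_tn_t\xi_t.\tag{12}$$
By (11) and Lemma 1, the left side has root mean square $O_\prec(\gamma\|\mu\|_\pi)$. If $\xi_t>0$, then $\xi_t\|\mu\|_\pi\le\|\mu\|_\pi^2\le\langle x_t,\mu\rangle_\pi$. Hence $\operatorname{av}(|\xi_t|)=2\operatorname{av}(\xi_t^+)\prec\gamma$. Averaging (12) proves the claim.

Let $\Lambda$ be the root mean square of
$$\|y_t\|_\pi^2-\|z_t\|_\pi^2=-2w_t\langle z_t,e_t+\mu\rangle_\pi+w_t^2\|e_t+\mu\|_\pi^2.$$
From (11) and $\langle z_t,\mu\rangle_\pi\prec\|\mu\|_\pi$ we get $\operatorname{av}(\langle z_t,\mu\rangle_\pi^4)\prec\gamma^2\|\mu\|_\pi^4$. Since $\operatorname{av}(w_t^4)=O_p(1)$, the Cauchy–Schwarz inequality and the claim give
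$$\Lambda\prec\max_t|\langle z_t,e_t\rangle_\pi|+\ell^2+\gamma^{1/2}\|\mu\|_\pi.\tag{13}$$
The maximum is $O_\prec(\ell)$, so $\Lambda\prec\gamma$. As $|n_t-1|\le|\|y_t\|_\pi^2-1|$, (11) gives $\operatorname{rms}(n_t-1)\prec\gamma$. Returning to (10),
$$\sum_j|\pi_j-1/N|=2\sum_j(\pi_j-1/N)^+\prec\gamma.\tag{14}$$
We can now compare $\pi$ with $\pi^0$ and apply Lemma 1. This gives $\langle z_t,e_t\rangle_\pi\prec\phi+\gamma\ell\lesssim\gamma\ell$ and, with (13),
$$\|z_t\|_\pi^2-1\prec\gamma,\qquad \Lambda\prec\gamma\ell+\gamma^{1/2}\|\nu\|_\infty.\tag{15}$$

**Step 3: the estimated weights.** Put $k_t=1/\|z_t\|_\pi=1+O_\prec(\gamma)$. We show that
$$\|\operatorname{av}\{(k_t-1)z_t\}\|_\infty\prec\gamma T^{-1/2}.\tag{16}$$
Write $\|z_t\|_\pi^2-1=\sum_{i=0}^N\lambda_i\psi_{ti}$, where
$$\lambda_0=\gamma,\quad \psi_{t0}=(\|z_t\|_{\pi^0}^2-1)/\gamma,\qquad \lambda_i=\pi_i-1/N,\quad \psi_{ti}=z_{ti}^2\quad(i\ge1).$$
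The $\psi_{ti}$ are even, are $O_\prec(1)$ and do not involve $\pi$. Also $\sum_i|\lambda_i|\prec\gamma$ by (14). For each fixed $d\ge1$, Lemma 1(c) therefore gives
$$\|\operatorname{av}\{(\|z_t\|_\pi^2-1)^dz_t\}\|_\infty\le\Big(\sum_i|\lambda_i|\Big)^d\max_{i_1,\dots,i_d}\|\operatorname{av}(\psi_{ti_1}\cdots\psi_{ti_d}z_t)\|_\infty\prec\gamma^dT^{-1/2}.$$
By (5), there is a fixed $d_0$ with $\gamma^{d_0}\le T^{-1/2}$. Expanding $(1+x)^{-1/2}$ to order $d_0$ at $x=\|z_t\|_\pi^2-1$ leaves a remainder $O_\prec(\gamma^{d_0+1})$. This proves (16).

**Step 4: the location.** Take $\xi_t=k_tn_t-1$ in (9). Since $\operatorname{av}(u_t)=0$, we have $\operatorname{av}(\xi_tu_t)=\operatorname{av}(k_ty_t)$. When all $\|z_t\|_\pi\ge1/2$, which has probability tending to one,
$$|\xi_t|\le k_t\big|\|y_t\|_\pi-\|z_t\|_\pi\big|\le4\big|\|y_t\|_\pi^2-\|z_t\|_\pi^2\big|.$$
Thus $s_j|\operatorname{av}(k_ty_{tj})|\le4\Lambda$. With $\bar x=\operatorname{av}(w_tx_t)$,
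$$\operatorname{av}(k_ty_t)=\bar x+\operatorname{av}\{(k_t-1)(z_t-w_te_t)\}-\mu\operatorname{av}(k_tw_t).$$
By (16) and Lemma 1(d), the middle term has entries $O_\prec(\gamma\ell)$. Also $\operatorname{av}(k_tw_t)=m_{-1}+O_\prec(\gamma)$. So (15) gives
$$m_{-1}\nu_j-s_j\bar x_j\prec\gamma\ell+\gamma^{1/2}\|\nu\|_\infty.\tag{17}$$

Next, $\bar x=z(\rho\circ Mw)/T+\operatorname{av}(w_t\Delta_t)$. The vector
$$\rho\circ Mw-b=-\rho\circ P(w-m_{-1}\mathbf 1)-m_{-1}(\rho-\rho^0)\circ P\mathbf 1$$
is even. Its norm is $O_\prec(\sqrt L+\sqrt{T/N})$, because $E\|P(w-m_{-1}\mathbf 1)\|^2=\operatorname{Var}(w_1)\operatorname{tr}P$. Since $\|b\|\prec\sqrt T$, Lemma 1(c) and (6) give
$$\|\bar x-z(b)/T\|_\infty\prec\sqrt{\gamma/T},\qquad \|\bar x\|_\infty\prec T^{-1/2}.\tag{18}$$
By (5), the last term of (17) can be absorbed on the left. Hence $\|\nu\|_\infty\prec T^{-1/2}$.

**Step 5: existence.** We now have $\|y_t-z_t\|_\pi\prec T^{1/4}\ell\le\gamma^{1/3}$, so
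$$n_t=\|y_t\|_\pi=1+O_\prec(\gamma^{1/3}).\tag{19}$$
Thus, with probability tending to one, the common value in (8) is 1 and every solution of (8) solves (1).

Take $\iota=1/2$ and consider the following truncated form of the iteration of Feng et al. (2016):
$$\mu\mapsto\frac{\operatorname{av}(w_tx_t/n_t)}{\operatorname{av}(w_t/n_t)},\qquad \pi_j\mapsto\frac{1/\operatorname{av}(u_{tj}^2)}{\sum_i1/\operatorname{av}(u_{ti}^2)}.$$
Almost surely no coordinate of $x_t$ is constant in $t$, since the errors have a density and $M$ has rank at least two. Hence every $\operatorname{av}(u_{tj}^2)$ is positive. The map is then a continuous self-map of the product of the convex hull of the $x_t$ and the closed simplex. Brouwer's theorem gives a fixed point, which has positive $\pi$ and solves (8).

**Step 6: the statistic.** By (8) and (19), $\operatorname{rms}(s_jy_{tj})=1+O_\prec(\gamma^{1/3})$. On the other hand, $s_jy_{tj}=s_jz_{tj}-w_t(s_je_{tj}+\nu_j)$ has root mean square $s_j+O_\prec(\gamma)$. So $s_j=1+O_\prec(\gamma^{1/3})$, and (5), (17) and (18) give
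$$\|\sqrt T\,m_{-1}\nu-z(b)/\sqrt T\|_\infty\prec\gamma^{1/3}.\tag{20}$$
Put
$$\sigma^2=1-2\eta m_{-1}m_1+\eta m_{-1}^2m_2=1-\eta+\eta E(1-m_{-1}\rho_1)^2.$$
Then $\sigma^2\asymp1$ by (C8)(ii). By (19), $\hat\varsigma_k=N^{k/2}\{m_k+O_\prec(\gamma^{1/3})\}$ for $k=-1,1,2$. Thus $\hat\zeta=m_{-1}^2/\sigma^2+O_\prec(\gamma^{1/3})$.

The entries $p_t$ of $P\mathbf 1$ satisfy $\operatorname{av}(p_t)=\operatorname{av}(p_t^2)=\eta$ and $p_t^2\le TP_{tt}\lesssim L$. So $\operatorname{av}\{(1-m_{-1}\rho_tp_t)^2\}$ has mean $\sigma^2$ and variance $O(L/T)$. Replacing $\rho_t$ by $\rho_t^0$ gives $\|b\|^2/T=\sigma^2+O_\prec(\gamma)$. Together with (20) and $\|z(b)\|_\infty\prec\sqrt T$, this yields
$$T\hat\zeta\|\nu\|_\infty^2=\|z(b)\|_\infty^2/\|b\|^2+O_\prec(\gamma^{1/3}).$$
The remainder is $o_p(1)$ by (5). ∎

### A.3 Proof of Proposition 2.2

Write $*$ for the subscript $\pi^*$. In this proof, $y_t=w_tx_t=z_t-w_te_t$, $k_t=1/\|z_t\|_*$ and $\hat k_t=1/\|y_t\|_*$. By Lemma 1 and (5), both weights tend to one uniformly in $t$. Since $1\prec w_t$, Lemma 1 also gives
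$$k_t-1\prec\tau,\qquad \hat k_t-1\prec\tau+w_t\ell,\qquad \hat k_t-k_t\prec w_t^2\phi.\tag{21}$$
The numerator of $T_{CSS}$ is $\|\sum_ta_t\hat k_ty_t\|_*^2-1=\|z(c)+V\|_*^2-1$, where
$$c=\rho\circ M(a\circ w\circ\hat k)=a\circ\hat k-\rho\circ P(a\circ w\circ\hat k),\qquad V=\sum_ta_tw_t\hat k_t\Delta_t.$$

**Step 1: the coefficients.** Since $Pa=0$,
$$E\|P(a\circ w)\|^2=\operatorname{Var}(w_1)\sum_ta_t^2P_{tt}\lesssim\ell^2,$$
and likewise with $\rho$ in place of $w$. By (21) and Lemma 1(a), both $\|P(a\circ w\circ\hat k)\|$ and $\|c-a\|$ are $O_\prec(\ell+\tau)$. Moreover,
$$a^\top(c-a)=\sum_ta_t^2(k_t-1)+\sum_ta_t^2(\hat k_t-k_t)-\{P(a\circ\rho)\}^\top P(a\circ w\circ\hat k).$$
The last two terms are $O_\prec(\phi)$. The first equals $-\frac12\sum_ta_t^2(\|z_t\|_*^2-1)+O_\prec(\tau^2)$, and this centered sum has variance $O(\tau^2\ell^2)$. Hence, by (5),
$$\|c\|^2-1=o_p(\tau),\qquad \|c-a\|^2=o_p(\tau).\tag{22}$$

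**Step 2: replacing $c$ by $a$.** Let $c^0$ be $c$ with $k$ in place of $\hat k$, and let $c^{(t)}=w_t\,\rho\circ M_{\cdot t}$. These vectors are even. As in Step 1, $\|c^0-a\|\prec\ell+\tau$, and also $\|c^{(t)}\|\prec1+w_t\ell\prec1$. We have
$$c-a=(c^0-a)+\sum_ta_t(\hat k_t-k_t)c^{(t)},\qquad \sum_t|a_t(\hat k_t-k_t)|\prec\sqrt T\phi\lesssim\gamma^{1/3}.$$
Apply Lemma 1(c) term by term to the bilinear form $\mathcal E(c,c')=\langle z(c),z(c')\rangle_*-c^\top c'$. It shows that $\mathcal E(c-a,a)$ and $\mathcal E(c-a,c-a)$ are $O_\prec(\tau\gamma^{1/3})$. With (22),
$$\|z(c)\|_*^2=\|z(a)\|_*^2+o_p(\tau),\qquad \|z(c-a)\|_*^2=o_p(\tau).\tag{23}$$

**Step 3: the spline error.** We have $\|a\circ w\circ\hat k\|=O_p(1)$ and $z(a)\sim N(0,R)$. By the Cauchy–Schwarz inequality, (6) and (7),
$$\|V\|_*^2\le O_p(1)\sum_t\|\Delta_t\|_*^2=o_p(\tau),\qquad \langle z(a),V\rangle_*^2\le O_p(1)\sum_t\langle z(a),\Delta_t\rangle_*^2=o_p(\tau^2).$$
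By (23), also $\langle z(c-a),V\rangle_*=o_p(\tau)$. So the numerator of $T_{CSS}$ is $\|z(a)\|_*^2-1+o_p(\tau)$.

**Step 4: the denominator.** Put $\tilde y_t=z_t-w_t\tilde e_t$. Since $\|\tilde y_t\|_*\to1$ uniformly in probability,
$$\hat\tau^2=\{1+o_p(1)\}\sum_{s\ne t}a_s^2a_t^2\langle\tilde y_s,\tilde y_t\rangle_*^2.$$
By Lemma 1, $\langle\tilde y_s,\tilde y_t\rangle_*-\langle z_s,z_t\rangle_*\prec w_sw_t\phi$. Replacing $\tilde y$ by $z$ therefore changes the square root of the sum by $O_\prec(\phi)=o_p(\tau)$. The resulting sum has mean $\tau^2(1-\sum_ta_t^4)$. Its variance is $O(\tau^4\sum_ta_t^4)$, because terms with disjoint index pairs are independent. As $\sum_ta_t^4\lesssim\ell^2$, we get $\hat\tau/\tau\to1$ in probability. Finally, $\|z(a)\|_*^2-1$ is centered with variance $2\tau^2$, and the proposition follows. ∎

### A.4 Proof of Proposition 3.1

Put $v_j=(HAH^\top)_{jj}\ge0$. Then
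$$\sum_jv_j=\operatorname{tr}(AH^\top H)\le\|A\|_F\|R\|_F=o(N/\log^2N).$$
So there is a set $J$ of $N-o(N)$ indices, disjoint from $C_N$, with $\max_{j\in J}v_j=o(1/\log^2N)$. Let $u^2=2\log N-\log\log N+y$. Mills' ratio gives $N\Pr(|X_1|>u)\to-\log G(y)$. The probability of an exceedance outside $J$ thus tends to zero, and it suffices to consider
$$S=\max_{j\in J}X_j^2-2\log N+\log\log N.$$

We have $e^{-u^2}\asymp N^{-2}\log N$. In the normal comparison bound over $J$, the pairs with $|R_{ij}|<\delta_N$ contribute $O(\delta_N\log N)=o(1)$. The other pairs contribute $O\{N^{1+\kappa_N}(N^{-2}\log N)^{1/(1+\bar\sigma)}\}=o(1)$. Hence $\Pr(S\le y)\to G(y)$ for every $y$.

Fix $s\ge0$. If $\lambda_i$ are the eigenvalues of $A$, then
$$Ee^{sQ}=\prod_i(1-2s\lambda_i)^{-1/2}e^{-s\lambda_i}\to e^{s^2/2}.$$
Under the tilted law with density $e^{sQ}/Ee^{sQ}$, the vector $g$ is centered normal with covariance $(I-2sA)^{-1}$. For large $N$, this matrix lies between $I$ and $I+4sA$. So the tilted law of $X$ is the law of $X+X'$, where $X'$ is an independent centered normal vector with $\operatorname{Var}(X_j')\le4sv_j$. By a union bound,
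$$\max_{j\in J}|X_j'|=o_p\{(\log N)^{-1/2}\},\qquad \max_{j\in J}|X_j|=O_p\{(\log N)^{1/2}\}.$$
Adding $X'$ therefore changes $S$ by $o_p(1)$, and $S$ has the limit $G$ under the tilted law too. Equivalently,
$$E(e^{sQ}\mid S\le y)\to e^{s^2/2}\qquad\text{for every }s\ge0.$$
The conditional laws of $Q$ given $S\le y$ are tight, since $EQ^2=1$ and $G(y)>0$. The last display at $2s$ makes $e^{sQ}$ uniformly integrable under them. Every subsequential limit thus has moment generating function $e^{s^2/2}$ on $[0,\infty)$, and so is $N(0,1)$. Hence $\Pr(Q\le x\mid S\le y)\to\Phi(x)$. ∎

### A.5 Proof of Theorem 1

Condition on $\rho^0$, and stack $g_1,\dots,g_T$ into one standard normal vector $g$. The leading terms in Propositions 2.1 and 2.2 are the two variables of Proposition 3.1, with
$$H=\frac{b^\top}{\|b\|}\otimes D^{-1/2}\Gamma,\qquad A=\frac{aa^\top\otimes\Gamma^\top\Gamma}{\sqrt2\,\|\Sigma\|_F}.$$
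Here $HH^\top=R$ and $2\operatorname{tr}A^2=1$. By (4), $\|R\|_F\lesssim N^{3/4}$. By (C7), $\|A\|_2^4\le\operatorname{tr}\Omega^4/\|\Omega\|_F^4\to0$. Proposition 3.1 applies to every sequence of unit vectors $b/\|b\|$, so the convergence is uniform in $\rho^0$. Integrating over $\rho^0$ and applying Slutsky's theorem completes the proof. ∎

## Appendix B. No part of Condition (C8) can be deleted

Take $p=1$, $\alpha_i=\beta_{i1}=0$, equally spaced knots, $L\asymp T^{1/8}$, $q=r=8$ and $\varepsilon_t\sim N(0,\sigma_N^2I_N)$. Each example below satisfies (C1)–(C7) and $\log N=o(T^{1/10})$.

When $a_t\ne0$, the quantity $U(\hat\varepsilon_t)^\top U(\sum_sa_s\varepsilon_s)$ is the uncentered sample correlation of $N$ independent normal pairs with correlation $a_t/\sqrt{M_{tt}}$. Projecting on $U(\sum_sa_s\varepsilon_s)$ and using $M_{tt}^{-1/2}\ge1+P_{tt}/2$ gives
$$\Big\|\sum_ta_tU(\hat\varepsilon_t)\Big\|\ge1+\frac12\sum_ta_t^2P_{tt}-O_\prec\big(\sqrt{T/N}\big).\tag{24}$$

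**Example B.1 (part (i)).** Let the $f_t$ be independent uniform signs, $N=T^4$ and $\sigma_N^2=N$. Parts (ii) and (iii) hold by Remark 2.1. The vector $f=(f_t)$ lies in the column space of $Z$, so $P_{tt}\ge1/T$. By (24), the numerator of $T_{CSS}$ is positive with probability tending to one. This rules out a centered normal limit.

**Example B.2 (part (ii)).** Let $f_t=t/T$, $N=T$ and $\sigma_N=1$. Part (i) holds. So does (iii), because the columns of $\tilde Z$ are polynomials of bounded degree on each knot interval. Both $f$ and $f-\operatorname{av}(f_t)\mathbf 1$ lie in the column space of $Z$. Hence $h=0$, and $T_{CSS}$ is undefined.

**Example B.3 (part (iii)).** Let $N\asymp T^{3/2}$, $\sigma_N=1$ and $\epsilon=L/\sqrt T$. Let $I$ be the set of times in the first knot interval, which supports $B_1$. Choose $t_0,\dots,t_q\in I$ with a common spacing of order $T/L$. Let $\mathcal L_0,\dots,\mathcal L_q$ be their Lagrange polynomials, and let $I'=I\setminus\{t_0,\dots,t_q\}$. Put
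$$v_{t_i}=1+(-1)^i\binom qi\sqrt T,\qquad f_{t_i}=-\frac{\epsilon}{v_{t_i}}\sum_{t\in I'}\mathcal L_i(t)=O(1).$$
At all other times put $v_t=1$ and $f_t=\epsilon1_{t\in I'}$.

Both $v-\mathbf 1$ and $v\circ f$ are supported on $I$ and orthogonal to polynomials of degree less than $q$. So $Z^\top v=0$, and $\omega_T\ge(\mathbf 1^\top v)^2/\|v\|^2\asymp T$. Thus (i) and (ii) hold.

Regard $B_1$ as a vector indexed by $t$. The vector $\xi=(f-\epsilon\mathbf 1)\circ B_1$ is bounded and supported on the $t_i$. Since $Z^\top h=0$, we have $|h^\top\xi|=\epsilon\,\omega_T\operatorname{av}\{B_1(t/T)\}\asymp\sqrt T$. Hence $|a_{t_i}|\gtrsim1$ and $|\xi_{t_i}|\gtrsim1$ for some $i$. For that $i$,
$$P_{t_it_i}\ge(f\circ B_1)_{t_i}^2/\|f\circ B_1\|^2\gtrsim1/L.$$
Here $1/L\asymp T^{-1/8}$ and $\sqrt{T/N}\asymp T^{-1/4}$. By (24), the numerator of $T_{CSS}$ is again positive with probability tending to one.
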